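\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\e}{\mathbb{E}}
\newcommand{\rd}{\,\mathrm{d}}

\title{A simpler proof of second order accuracy\\ for the beta bootstrap $t$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of the main theorem of \cite{owen}, which expands the second and third moments of normalized IID bootstrap weights. Each moment is written exactly as the mean of one fixed function of a gamma variable with scale $1/n$. The tangent line to that function at zero then gives the expansion. The proof uses no negative moments and no moment calculations for sample averages. It needs four and five moments in place of $4+\epsilon$ and $6+\epsilon$, which is best possible, and it improves the third moment's error from $O(n^{-3/2})$ to $O(n^{-2})$. We also determine the samples for which the beta bootstrap $t$ statistic has a finite mean square.
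\end{abstract}

\section{Introduction}

This article concerns the weights in a reweighted bootstrap $t$ interval for a mean. One draws positive IID pseudo-counts $v_1,\dots,v_n$ and divides by their average $\bar v$ to get $W_i=v_i/\bar v$. \cite{owen} proposes $v_i\sim4\times\mathrm{Beta}(1/2,3/2)$, the beta bootstrap $t$. His main theorem expands $\e(W_i^2)$ and $\e(W_i^3)$ through order $1/n$. It shows that these weights meet the conditions of \cite{hm} for second order accuracy.

The difficulty is the random denominator. Owen's proof, the only one that we know of, expands $\bar v^{-k}$ about $\bar v=1$. The polynomial terms require a lemma on mixed moments of two sample averages. The remainder requires a three factor H\"older inequality, rates for the higher moments of $\bar v-1$, and a bound on negative moments of $\bar v$ from \cite{ho}. The cases $k=2$ and $k=3$ are treated separately.

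None of those steps is needed here. A gamma integral and one substitution give $\e(W_i^k)=\e(h(G/n))$, where $G$ has a gamma distribution and $h$ does not depend on $n$. The two coefficients in the theorem come from the value and slope of $h$ at zero. The rest of $h$ is controlled by the same identity at $n=1$, where the only weight equals one. The whole argument is in Appendices~\ref{sec:lemma} and~\ref{sec:mainproof}, and it covers every $k\ge2$ at once.

The tools are classical. \cite{fjt} express $\e(W_i^2)$ through the Laplace transform of $v_i$ and study it by regular variation. \cite{at} and \cite{lad} extend that work, and the latter inverts the Laplace transform to change variables, much as we do. \cite{zyd} give the integral formula for a general numerator. Expanding such an integral at its endpoint is the idea of Watson's lemma \citep{olver}, and \cite{merhav} finds the $1/n$ bias of a ratio of sums that way.

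The same weights arise in population genetics. \cite{hmo} study their moments by Laplace transforms. \citet[Lemma 4.2]{bgpw} show that $\e(W_i^2)=\e(v_i^2)+O(1/n)$ for pseudo-counts with mean one and four finite moments, without identifying the $1/n$ term. Our contribution is to arrange the Laplace transform method so that Owen's theorem follows in a few lines. The proofs do not rely on any of these papers.

Section~\ref{sec:background} gives the notation. Section~\ref{sec:properties} states the main theorem, followed by two complements that its proof does not use. Section~\ref{sec:discussion} has closing remarks, and the proofs are in Appendix~\ref{sec:proofs}.

\section{Background and notation}\label{sec:background}

Throughout, $v,v_1,v_2,\dots$ are IID and strictly positive. Their moments $\mu_j=\e(v^j)$ satisfy $\mu_1=1$ and $\mu_2=2$. Constants, including those implied by $O(\cdot)$, may depend on $k$ and on the distribution of $v$.

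\subsection{Reweighted bootstrap $t$}

Put $S=\sum_{i=1}^nv_i$, $w_i=v_i/S$ and $W_i=nw_i$. The $W_i$ are identically distributed and sum to $n$, so $\e(W_i)=1$. For data $x_1,\dots,x_n$ with average $\bar x$, let
$$
\hat\mu^*=\sum_{i=1}^nw_ix_i,\qquad
\hat\sigma^{*2}=\sum_{i=1}^nw_i(x_i-\hat\mu^*)^2,\qquad
t^*=\sqrt n\,\frac{\hat\mu^*-\bar x}{\hat\sigma^*}.
$$
Confidence limits come from the quantiles of $t^*$ given the data. In the form used by \cite{owen}, the conditions of \cite{hm} on the weights are
\begin{equation}\label{eq:hm}
\e\bigl((W_i-1)^2\bigr)=1+o(n^{-1/2})
\quad\text{and}\quad
\e\bigl((W_i-1)^3\bigr)=1+o(1).
\end{equation}
Their theory also places conditions on the data. Those play no part in Owen's theorem or in ours.

\subsection{Laplace transforms}\label{sec:laplace}

For $s>0$ and integers $j\ge0$, let
$$m_j(s)=\e(v^je^{-sv}).$$
These functions are finite, $m_j'=-m_{j+1}$, and $m_j(s)$ increases to $\mu_j$ as $s\downarrow0$. Because $v>0$, the function $m_0$ decreases from $1$ to $0$. Therefore
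$$u=-\log m_0(s)$$
is a smooth increasing bijection of $(0,\infty)$ onto itself, with $\mathrm{d}u/\mathrm{d}s=m_1/m_0>0$. The variables $s$ and $u$ are always linked in this way.

For a fixed integer $k\ge2$, define the positive continuous function
$$
h_k(u)=\Bigl(\frac su\Bigr)^{k-1}\frac{m_k(s)}{m_1(s)},\qquad u>0.
$$
Let $G$ have the gamma distribution with shape $k$ and scale $1$. Then $U_n=G/n$ has density
$$f_n(u)=\frac{n^k}{\Gamma(k)}u^{k-1}e^{-nu},$$
with $\e(U_n)=k/n$ and $\e(U_n^2)=k(k+1)/n^2$.

\section{Properties of the reweighted bootstrap $t$}\label{sec:properties}

\subsection{Second order accuracy}

\begin{theorem}\label{thm:main}
Suppose that the pseudo-counts are positive and IID with $\mu_1=1$, $\mu_2=2$ and $\mu_{k+2}<\infty$ for an integer $k\ge2$. Then
\begin{equation}\label{eq:main}
\e(W_i^k)=\mu_k+\frac{kc_k}n+O(n^{-2}),
\quad\text{where}\quad c_k=\frac{k+3}2\mu_k-\mu_{k+1}.
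\end{equation}
In particular,
\begin{align*}
\e(W_i^2)&=2+\frac{10-2\mu_3}n+O(n^{-2})&&\text{if }\mu_4<\infty,\\
\e(W_i^3)&=\mu_3+\frac{9\mu_3-3\mu_4}n+O(n^{-2})&&\text{if }\mu_5<\infty.
\end{align*}
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{sec:mainproof}.
\end{proof}

This contains Theorem 1 of \cite{owen}. That theorem assumes $\e(v^{-\alpha})<\infty$ for some $\alpha>0$. It states the first expansion when $\mu_{4+\epsilon}<\infty$, and the second, with error $O(n^{-3/2})$, when $\mu_{6+\epsilon}<\infty$.

The beta bootstrap $t$ has bounded pseudo-counts with $\mu_3=5$ and $\mu_4=14$. Hence
\begin{align*}
\e\bigl((W_i-1)^2\bigr)&=\e(W_i^2)-1=1+O(n^{-2}),\\
\e\bigl((W_i-1)^3\bigr)&=\e(W_i^3)-3\e(W_i^2)+2=1+\frac3n+O(n^{-2}),
\end{align*}
and \eqref{eq:hm} holds.

\subsection{Necessity of the moment condition}

The coefficient $c_k$ is finite as soon as $\mu_{k+1}<\infty$. The error rate in \eqref{eq:main} requires one full moment more.

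\begin{proposition}\label{prop:sharp}
If $k\ge2$, $\mu_{k+1}<\infty$ and $\mu_{k+2}=\infty$, then
$n^2\bigl(\e(W_i^k)-\mu_k-kc_k/n\bigr)\to\infty$.
\end{proposition}
\begin{proof}
This is proved in Appendix~\ref{sec:sharpproof}.
\end{proof}

\subsection{Finiteness of the mean square}

The other two theorems of \cite{owen} concern the mean square of $t^*$ for fixed data. The Laplace transform gives an exact criterion there too.

\begin{theorem}\label{thm:finite}
Let $v$ be a positive multiple of a $\mathrm{Beta}(a,b)$ variable, and let $x_1,\dots,x_n$ be not all equal. For each value $z$ in the sample, let $r_z$ be the number of $i$ with $x_i\ne z$. Then $\e((t^*)^2\mid x_1,\dots,x_n)<\infty$ if and only if $ar_z>1$ for every sample value $z\ne\bar x$.
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{sec:finiteproof}.
\end{proof}

For Owen's beta weights ($a=1/2$) and power weights ($a=\sqrt2-1$), the condition is $r_z\ge3$. It holds when two values each appear three or more times, which is his Theorem 3. It also holds when there are at least four distinct values.

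His Theorem 2 states that three distinct values suffice, and that needs an exception. The mean square is infinite when two of the three values appear once each and the remaining one differs from $\bar x$, as in the sample $(0,1,2)$. The discrepancy comes from the geometric mean over $k$ distinct values in his Appendix A.3, which should be $\prod_iv_i^{2/k}$ instead of $\prod_iv_i^{1/k}$.

\section{Discussion}\label{sec:discussion}

A Taylor expansion of $\bar v^{-k}$ separates the denominator of $W_i$ from its numerator. Small values of $\bar v$ then look dangerous, although $W_i\le n$ always. The function $h_k$ keeps the two together, and so no negative moment is needed.

The substitution $u=-\log m_0(s)$ absorbs the fluctuations of $\bar v$, because it turns $m_0(s)^n$ into exactly $e^{-nu}$. We then expand in $U_n$, which has size $1/n$, instead of in $\bar v-1$, which has size $1/\sqrt n$. That is why a linear approximation reaches an $O(n^{-2})$ error, where the direct expansion needs a cubic one.

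\begin{thebibliography}{}

\bibitem[Albrecher and Teugels, 2007]{at}
Albrecher, H. and Teugels, J.~L. (2007).
Asymptotic analysis of a measure of variation.
{\em Theory of Probability and Mathematical Statistics}, 74:1--10.

\bibitem[Boenkost et~al., 2020]{bgpw}
Boenkost, F., Gonz\'alez~Casanova, A., Pokalyuk, C., and Wakolbinger, A. (2020).
Haldane's formula in Cannings models: The case of moderately strong selection.
arXiv:2008.02225.

\bibitem[Fuchs et~al., 2001]{fjt}
Fuchs, A., Joffe, A., and Teugels, J.~L. (2001).
Expectation of the ratio of the sum of squares to the square of the sum: Exact and asymptotic results.
{\em Teoriya Veroyatnostei i ee Primeneniya}, 46(2):297--310.

\bibitem[Hall and Mammen, 1994]{hm}
Hall, P. and Mammen, E. (1994).
On general resampling algorithms and their performance in distribution estimation.
{\em The Annals of Statistics}, 22(4):2011--2030.

\bibitem[Hoyt and Owen, 2024]{ho}
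Hoyt, C. and Owen, A.~B. (2024).
Mean dimension of radial basis functions.
{\em SIAM Journal on Numerical Analysis}, 62(3):1191--1211.

\bibitem[Huillet and M\"ohle, 2021]{hmo}
Huillet, T. and M\"ohle, M. (2021).
Asymptotic genealogies for a class of generalized Wright--Fisher models.
arXiv:2106.10939.

\bibitem[Ladoucette, 2005]{lad}
Ladoucette, S.~A. (2005).
Asymptotic results on the moments of the ratio of the random sum of squares to the square of the random sum.
arXiv:math/0505265.

\bibitem[Merhav, 2026]{merhav}
Merhav, N. (2026).
Statistics of the compression ratio of a variable-to-variable code: Exact moments and asymptotic behavior.
arXiv:2607.14676.

\bibitem[Olver, 1974]{olver}
Olver, F.~W.~J. (1974).
{\em Asymptotics and Special Functions}.
Academic Press, New York.

\bibitem[Owen, 2025]{owen}
Owen, A.~B. (2025).
Better bootstrap $t$ confidence intervals for the mean.
arXiv:2508.10083.

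\bibitem[Zou et~al., 2025]{zyd}
Zou, H., Yao, H., and de~la Pe\~na, V. (2025).
A scalable formula for the moments of a family of self-normalized statistics.
arXiv:2509.14428.

\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{A technical lemma}\label{sec:lemma}

\begin{lemma}\label{lem:identity}
In the notation of Section~\ref{sec:laplace}, for every $n\ge1$,
$$
\e(W_i^k)=\e\bigl(h_k(U_n)\bigr)
\quad\text{and}\quad
\e\bigl(h_k(U_n)1\{U_n>1\}\bigr)\le n^ke^{1-n}.
$$
\end{lemma}
\begin{proof}
Multiply $S^{-k}=\Gamma(k)^{-1}\int_0^\infty s^{k-1}e^{-sS}\rd s$ by $n^kv_i^k$ and take expectations. By Tonelli's theorem and independence,
$$
\e(W_i^k)=\frac{n^k}{\Gamma(k)}\int_0^\infty s^{k-1}m_k(s)m_0(s)^{n-1}\rd s
=\int_0^\infty h_k(u)f_n(u)\rd u,
$$
where the second step uses $\mathrm{d}s=(m_0/m_1)\rd u$ and $m_0^n=e^{-nu}$.

When $n=1$ we have $W_1=1$, so $\int_0^\infty h_kf_1\rd u=1$. The bound follows because $f_n(u)\le n^ke^{1-n}f_1(u)$ for $u>1$.
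\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

We first find the tangent line to $h_k$ at zero. Since $\mu_3<\infty$, Taylor's theorem gives $m_0(s)=1-s+s^2+O(s^3)$ and $m_1(s)=1-2s+O(s^2)$ as $s\downarrow0$. Thus $u=s-s^2/2+O(s^3)$, and
\begin{equation}\label{eq:factor}
h_k(u)=\Bigl(1+\frac{k-1}2s+2s+O(s^2)\Bigr)m_k(s).
\end{equation}
Since $\mu_{k+2}<\infty$, we also have $m_k(s)=\mu_k-\mu_{k+1}s+O(s^2)$. Multiplying out and using $s=u+O(u^2)$ gives
$$h_k(u)=\mu_k+c_ku+O(u^2)\quad\text{as }u\downarrow0.$$

By continuity this estimate holds on all of $(0,1]$. For $u>1$ we have $|\mu_k+c_ku|\le(\mu_k+|c_k|)u^2$. Hence there is a constant $C$ with
$$
|h_k(u)-\mu_k-c_ku|\le Cu^2+h_k(u)1\{u>1\}\quad\text{for all }u>0.
$$
Put $u=U_n$ and take expectations. Lemma~\ref{lem:identity} yields
$$
\Bigl|\e(W_i^k)-\mu_k-\frac{kc_k}n\Bigr|\le\frac{Ck(k+1)}{n^2}+n^ke^{1-n}=O(n^{-2}).
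$$
The two special cases have $c_2=5-\mu_3$ and $c_3=3\mu_3-\mu_4$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{sec:sharpproof}

Equation~\eqref{eq:factor} still holds, because $\mu_3<\infty$. By Taylor's theorem,
$m_k(s)=\mu_k-\mu_{k+1}s+m_{k+2}(\xi)s^2/2$ for some $\xi\in(0,s)$, and now $m_{k+2}(\xi)\to\infty$ as $s\downarrow0$. Therefore $R(u)=h_k(u)-\mu_k-c_ku$ satisfies $R(u)/u^2\to\infty$ as $u\downarrow0$.

Since also $h_k>0$, there is a constant $C$ with $R(u)\ge-Cu^2$ for all $u>0$. The variables $n^2R(G/n)$ thus tend to infinity and are bounded below by the integrable variable $-CG^2$. Fatou's lemma gives $n^2\e(R(U_n))\to\infty$, which is the claim by Lemma~\ref{lem:identity}. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}\label{sec:finiteproof}

Treat the data as fixed. Let $d$ and $D$ be the smallest and largest distances between distinct sample values. For a sample value $z$, put $q_z=\sum_{i:x_i\ne z}w_i$. Then
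$$
|\hat\mu^*-z|\le Dq_z
\quad\text{and}\quad
\hat\sigma^{*2}\le\sum_{i=1}^nw_i(x_i-z)^2\le D^2q_z.
$$

If $z$ is a sample value nearest to $\hat\mu^*$, then every other value is at least $d/2$ from $\hat\mu^*$, so $\hat\sigma^{*2}\ge d^2q_z/4$. Also $|\hat\mu^*-\bar x|$ is at most $D$, and it is at most $Dq_z$ if this $z$ equals $\bar x$. In either case,
$$
(t^*)^2\le\frac{4nD^2}{d^2}\Bigl(1+\sum_{z\ne\bar x}\frac1{q_z}\Bigr).
$$
Conversely, for any sample value $z\ne\bar x$,
$$
(t^*)^2\ge\frac{n(z-\bar x)^2}{4D^2q_z}
\quad\text{whenever}\quad q_z\le\frac{|z-\bar x|}{2D}.
$$
So $\e((t^*)^2)<\infty$ if and only if $\e(1/q_z)<\infty$ for every sample value $z\ne\bar x$.

Now $1/q_z=1+V'/V$, where $V$ is a sum of $r_z$ pseudo-counts and $V'$ is the sum of the others. The variable $V'$ is independent of $V$ and has a finite positive mean, while
$$\e(1/V)=\int_0^\infty m_0(s)^{r_z}\rd s.$$
Near zero, the density of $v$ lies between two positive multiples of $v^{a-1}$. Hence $m_0(s)$ lies between two positive multiples of $s^{-a}$ for $s\ge1$, and the integral is finite exactly when $ar_z>1$. \qed

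\end{document}
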